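# A SHORT PROOF OF EXISTENCE OF SOLUTIONS OF A SYSTEM OF GENERAL VARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Khan's existence and uniqueness theorem for a system of general variational inclusions (SGVI) with $m$-accretive terms and Lipschitz couplings, each strongly accretive in its own variable. The proof uses one linear estimate and the Banach contraction principle. It does not use Xu's inequality and is valid in all real Banach spaces. The printed theorem needs a correction of its numerical condition, and a range condition which its proof uses tacitly. We prove it under this range condition and the inequality $\sigma_1\beta_2<\alpha_1\alpha_2$, which follows from the corrected numerical condition, and we show that neither assumption can be relaxed. For surjective inner mappings and suitable small step sizes, we also obtain convergence of the Mann type perturbed algorithm with summable errors.

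**Keywords:** System of general variational inclusions; $m$-accretive mapping; proximal-point mapping; contraction principle; Mann type perturbed iterative algorithm.

**AMS Subject Classifications:** 47H06, 47J22, 47J25, 49J40

## 1. Introduction

The contraction principle has been a basic tool for variational inequalities since the work of Stampacchia [11]. Pang [7] treated equilibrium models as systems of such inequalities, and Verma [12] solved strongly monotone systems by projection methods. For inclusions, projections give way to proximal-point mappings, as in the work of Adly [1].

Khan [5] studied a system of two general variational inclusions in $q$-uniformly smooth Banach spaces. His main result [5, Theorem 1] asserts that it has a solution, unique when the inner mappings $g_1,g_2$ are one-to-one. The shortest direct proofs known to us for results of this type follow one pattern; see [5, 8]. One composes an explicit step $I-\rho F$ with a proximal-point mapping and shows that the result is a contraction. The explicit step is bounded from above by the inequality of Xu [13]. This is the source of the smoothness assumption and of the $q$-th roots in the hypotheses.

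Accretivity, however, is a bound from below, and an implicit step needs only such a bound. We multiply the two inclusions by explicit weights, test each with a norming functional, and add. The resulting estimate shows both that the implicit step for the whole system exists and that it is a contraction. Thus the geometric theorem on which the earlier proof depends is removed, and no sum or surjectivity theorem for accretive mappings is quoted in its place.

The devices involved are classical. The parametrization of a graph by its resolvent is due to Minty [6]. Adding a Lipschitz term by a contraction argument is standard in Hilbert space (Brézis [3, Chapter II]), and Barbu [2] proved a deeper theorem on continuous perturbations in Banach spaces. Contractivity of the implicit step under strong monotonicity appears in Rockafellar [9]. Weighted sum norms and diagonal dominance are familiar in finite dimensions; see Davydov et al. [4]. Our contribution is to combine these ideas into a direct proof for SGVI with sharp hypotheses.

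Read literally, [5, Theorem 1] is false. Its numerical condition contains errors, and its proof selects points of $g_i^{-1}(u)$ without assuming that this set is nonempty. In Section 2.1 we prove a theorem which contains the corrected statement. In Section 2.2 we show that the corrections lose nothing: if our condition on the constants or our condition on the ranges fails, some system with those constants or ranges has no solution. Section 2.3 is a supplement on iteration. The parametric problem and the Hilbert space problem of [5, Sections 3 and 4] are not considered here.

## 2. The System of Variational Inclusions

Let $E$ be a real Banach space with dual $E^*$.

**Definition 1.** The set of *norming functionals* of $a\in E\setminus\{0\}$ is
$$j(a)=\{\varphi\in E^*:\ \|\varphi\|=1,\ \langle a,\varphi\rangle=\|a\|\}.$$
It is nonempty by the Hahn–Banach theorem. We put $j(0)=\{0\}$.

**Definition 2.** A mapping $M:E\to2^E$ is *accretive* if, whenever $m\in M(u)$ and $m'\in M(u')$, some $\varphi\in j(u-u')$ satisfies $\langle m-m',\varphi\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+\rho M$ is onto for every $\rho>0$.

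For $i=1,2$, let $E_i$ be a real Banach space and let $g_i,A_i,B_i:E_i\to E_i$. Let $F:E_1\times E_2\to E_1$, $G:E_1\times E_2\to E_2$, $M:E_1\to2^{E_1}$ and $N:E_2\to2^{E_2}$. Write
$$\tilde F(x,y)=F(A_1x,A_2y),\qquad \tilde G(x,y)=G(B_1x,B_2y).$$
The problem SGVI asks for $(x,y)\in E_1\times E_2$ with
$$0\in\tilde F(x,y)+M(g_1x),\qquad 0\in\tilde G(x,y)+N(g_2y).\tag{1}$$

**Assumption 1.** There are constants $\alpha_i,\beta_i,\sigma_i>0$ such that, for all $x,x'\in E_1$ and $y,y'\in E_2$,
$$\begin{aligned}
\langle\tilde F(x,y)-\tilde F(x',y),\varphi\rangle&\ge\alpha_1\|g_1x-g_1x'\|&&\text{for all }\varphi\in j(g_1x-g_1x'),\\
\langle\tilde G(x,y)-\tilde G(x,y'),\psi\rangle&\ge\alpha_2\|g_2y-g_2y'\|&&\text{for all }\psi\in j(g_2y-g_2y'),
\end{aligned}\tag{2}$$
and
$$\begin{aligned}
\|\tilde F(x,y)-\tilde F(x',y')\|&\le\beta_1\|g_1x-g_1x'\|+\sigma_1\|g_2y-g_2y'\|,\\
\|\tilde G(x,y)-\tilde G(x',y')\|&\le\beta_2\|g_1x-g_1x'\|+\sigma_2\|g_2y-g_2y'\|.
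\end{aligned}\tag{3}$$

In a smooth space $j(a)$ is a single functional, and the generalized duality mapping is $J_q(a)=\|a\|^{q-1}j(a)$. Definition 2 then agrees with that of [5]. Likewise, (2) and (3) are then the strong accretivity and Lipschitz continuity with respect to $g_1,g_2$ used in the proof of [5, Theorem 1].

### 2.1. Existence of a Solution of SGVI

**Theorem 1.** *Let $E_1,E_2$ be real Banach spaces, let $M,N$ be $m$-accretive, and let Assumption 1 hold. Suppose that*
$$\operatorname{dom}M\subset g_1(E_1),\qquad\operatorname{dom}N\subset g_2(E_2),\tag{4}$$
$$\sigma_1\beta_2<\alpha_1\alpha_2.\tag{5}$$
*Then SGVI (1) has a solution $(x,y)$, and $(g_1x,g_2y)$ is the same for all solutions. In particular, the solution is unique if $g_1$ and $g_2$ are one-to-one.*

**Proof.** Give $X=E_1\times E_2$ the norm $\|(u,v)\|=\|u\|+\|v\|$. For $t>0$ put $\rho_1=t(\alpha_2+\beta_2)$ and $\rho_2=t(\alpha_1+\sigma_1)$. Then
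$$\rho_1\alpha_1-\rho_2\beta_2=\rho_2\alpha_2-\rho_1\sigma_1=t(\alpha_1\alpha_2-\sigma_1\beta_2)=:\mu>0.\tag{6}$$
Define
$$T(u,v)=\rho_1M(u)\times\rho_2N(v),\qquad \Phi(g_1x,g_2y)=\big(\rho_1\tilde F(x,y),\,\rho_2\tilde G(x,y)\big).$$
By (3), $\Phi$ is well defined on $g_1(E_1)\times g_2(E_2)$ and is Lipschitz with constant
$$L=\max\{\rho_1\beta_1+\rho_2\beta_2,\ \rho_1\sigma_1+\rho_2\sigma_2\}.$$
By (4), its domain contains $\operatorname{dom}T$. Fix $t$ so small that $L<1$. Since (1) says that $(g_1x,g_2y)$ is a zero of $T+\Phi$, it suffices to show that $T+\Phi$ has exactly one zero.

We claim that, for $s\in\{0,1\}$,
$$p\in(I+T+s\Phi)z,\quad p'\in(I+T+s\Phi)z'\quad\Longrightarrow\quad(1+s\mu)\|z-z'\|\le\|p-p'\|.\tag{7}$$
Write $z=(u,v)=(g_1x,g_2y)$ and $p=(p_1,p_2)$, and similarly for $z',p'$. For some $m\in M(u)$ and $m'\in M(u')$,
$$p_1-p_1'=(u-u')+\rho_1(m-m')+s\rho_1[\tilde F(x,y)-\tilde F(x',y)]+s\rho_1[\tilde F(x',y)-\tilde F(x',y')].$$
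Apply a functional $\varphi\in j(u-u')$ with $\langle m-m',\varphi\rangle\ge0$. By (2) and (3),
$$\|p_1-p_1'\|\ge(1+s\rho_1\alpha_1)\|u-u'\|-s\rho_1\sigma_1\|v-v'\|.$$
In the same way,
$$\|p_2-p_2'\|\ge(1+s\rho_2\alpha_2)\|v-v'\|-s\rho_2\beta_2\|u-u'\|.$$
By (6), the sum of these inequalities is (7).

The mapping $I+T$ is onto because $M$ and $N$ are $m$-accretive. By (7) with $s=0$, its inverse $J:X\to\operatorname{dom}T$ is single-valued and nonexpansive. Hence, for each $p\in X$, the mapping $\zeta\mapsto p-\Phi(J\zeta)$ is a contraction of $X$. Its fixed point $\zeta$ satisfies
$$p=\zeta+\Phi(J\zeta)\in(I+T+\Phi)(J\zeta).$$
Thus $I+T+\Phi$ is onto. By (7) with $s=1$, its inverse is a contraction of $X$, and so has exactly one fixed point. The fixed points of this inverse are precisely the zeros of $T+\Phi$. ∎

We now recover the theorem of [5]. There $E_i$ is $q_i$-uniformly smooth, and $c_{q_i}$ denotes a positive constant for which
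$$\|a+b\|^{q_i}\le\|a\|^{q_i}+q_i\langle b,J_{q_i}(a)\rangle+c_{q_i}\|b\|^{q_i}\qquad(a,b\in E_i).\tag{8}$$
We use (8) only as the definition of the symbol $c_{q_i}$ in the hypothesis, and only for collinear $a,b$.

**Corollary 1** ([5, Theorem 1], corrected). *Let $E_i$ be $q_i$-uniformly smooth, let $M,N$ be $m$-accretive, and let Assumption 1 and (4) hold. Suppose that some $\rho_1,\rho_2>0$ satisfy*
$$\begin{aligned}
(1-q_1\rho_1\alpha_1+c_{q_1}\rho_1^{q_1}\beta_1^{q_1})^{1/q_1}+\rho_2\beta_2&<1,\\
(1-q_2\rho_2\alpha_2+c_{q_2}\rho_2^{q_2}\sigma_2^{q_2})^{1/q_2}+\rho_1\sigma_1&<1.
\end{aligned}\tag{9}$$
*Then SGVI (1) has a solution, which is unique if $g_1$ and $g_2$ are one-to-one.*

**Proof.** If some $g_i$ is constant, Assumption 1 remains true when $\alpha_i$ is enlarged, so (5) can be arranged. Otherwise (2) and (3) give $\alpha_1\le\beta_1$ and $\alpha_2\le\sigma_2$. Taking $\|a\|=1$ and $b=-\rho_i\alpha_ia$ in (8) then shows that the $i$-th root term in (9) is at least $|1-\rho_i\alpha_i|$. Hence $\rho_2\beta_2<\rho_1\alpha_1$ and $\rho_1\sigma_1<\rho_2\alpha_2$. Multiplying gives (5), and Theorem 1 applies. ∎

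### 2.2. Sharpness of the Conditions

The statement printed in [5] differs from Corollary 1 in three places. It has $2q_i\rho_i\alpha_i$ for $q_i\rho_i\alpha_i$, it has $\beta_2$ for $\sigma_2$ under the second root, and it omits (4). Its proof uses the stronger assumption that $g_1,g_2$ are onto. Each of the three corrections is needed.

**Example 1.** Let $E_i=\mathbb R$, $q_i=2$, $c_{q_i}=1$ and $M=N=0$. The standing assumptions $g_1(E_1)\subset\operatorname{dom}M$ and $g_2(E_2)\subset\operatorname{dom}N$ of [5] then hold. None of the following systems has a solution.

(i) Take $g_i=I$, $\tilde F=x-y$ and $\tilde G=y-x+1$, with all six constants equal to $1$. With the extra factor $2$ and $\rho_1=\rho_2=1/4$, both left sides of (9) equal $1/2$.

(ii) Take $g_i=I$, $\tilde F=x-2y$ and $\tilde G=y-x/2+1$, with $\sigma_1=2$, $\beta_2=1/2$ and the other constants equal to $1$. With $\beta_2$ in place of $\sigma_2$, and $\rho_1=1/3$, $\rho_2=1/2$, both left sides of (9) equal $11/12$.

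(iii) Take $g_i=\arctan$, $\tilde F=2+\arctan x$ and $\tilde G=\arctan y$, with $\sigma_1=\beta_2=1/2$ and the other constants equal to $1$. Then (9) holds with $\rho_1=\rho_2=1$, but (4) fails.

The next result shows that no other correction can allow more constants or more ranges than Theorem 1 does. Recall that $\alpha_1\le\beta_1$ and $\alpha_2\le\sigma_2$ are automatic when $g_1,g_2$ are nonconstant.

**Proposition 1.** *Let $E_1,E_2$ be nonzero real Banach spaces, and let $\alpha_i,\beta_i,\sigma_i>0$ satisfy $\alpha_1\le\beta_1$ and $\alpha_2\le\sigma_2$.*

*(a) If (5) fails, some system with $g_i=I$ and $M=N=0$ satisfies Assumption 1 with these constants and has no solution.*

*(b) If (4) fails for given $g_1,g_2$ and given $m$-accretive $M,N$, some system with these mappings satisfies Assumption 1 with these constants and has no solution.*

**Proof.** Take $A_i=B_i=I$.

(a) Choose unit vectors $e_i\in E_i$ and $\varphi_i\in j(e_i)$, and put
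$$F(x,y)=\alpha_1x-\sigma_1\langle y,\varphi_2\rangle e_1,\qquad G(x,y)=\alpha_2y-\frac{\alpha_1\alpha_2}{\sigma_1}\langle x,\varphi_1\rangle e_2+e_2.$$
Assumption 1 holds because $\alpha_1\alpha_2/\sigma_1\le\beta_2$. But $\alpha_2\langle F,\varphi_1\rangle+\sigma_1\langle G,\varphi_2\rangle=\sigma_1$ identically, so $F$ and $G$ have no common zero.

(b) By symmetry, suppose that $m_0\in M(u_0)$ with $u_0\notin g_1(E_1)$. The mappings
$$F(x,y)=\alpha_1(g_1x-u_0)-m_0,\qquad G(x,y)=\alpha_2g_2y$$
satisfy Assumption 1. A solution would have $m_0-\alpha_1(g_1x-u_0)\in M(g_1x)$. Accretivity would then give $-\alpha_1\|g_1x-u_0\|\ge0$, so $g_1x=u_0$, a contradiction. ∎

### 2.3. Convergence and Stability of the Mann Type Algorithm

Smoothness can also be removed from the analysis of the explicit algorithm of [5], for suitable small steps. In this subsection we keep the hypotheses of Theorem 1 and the notation of its proof. We assume in addition that $g_1,g_2$ are onto, so that $\Phi$ is defined on all of $X$. Since $L$ and $\mu$ are proportional to $t$, we may decrease $t$ until $L^2<\mu$.

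**Lemma 1.** *Under these assumptions, $I-\Phi$ is a contraction of $X$ with constant $k=(1+L^2)/(1+\mu)$.*

**Proof.** Given $z,z'\in X$, put $w=z-\Phi z+\Phi z'$. Then $w-z'=(I-\Phi)z-(I-\Phi)z'$ and $\|w-z\|\le L\|z-z'\|$. Estimate (7), in the case $M=N=0$ and $s=1$, gives
$$(1+\mu)\|w-z'\|\le\|w-z'+\Phi w-\Phi z'\|=\|z-z'+\Phi w-\Phi z\|\le(1+L^2)\|z-z'\|.\qquad∎$$

Estimates of this kind are known for iterations with a single Lipschitz mapping in arbitrary Banach spaces; see Sastry and Babu [10] and Xu, Liu and Liu [14]. A comparable bound for arbitrary norms on $\mathbb R^n$ is proved by means of Jacobians in [4, Lemma 19].

Recall that $M_n$ *graph converges* to $M$ if every point of the graph of $M$ is the norm limit of a sequence whose $n$-th term lies in the graph of $M_n$.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, let $g_1,g_2$ be onto, and choose $t$ so that $L^2<\mu$. Let $M_n,N_n$ be $m$-accretive mappings which graph converge to $M,N$. Put $T_n(u,v)=\rho_1M_n(u)\times\rho_2N_n(v)$ and $R_n=(I+T_n)^{-1}$. Let $z_0\in X$ and*
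$$z_{n+1}=(1-\lambda_n)z_n+\lambda_nR_n(z_n-\Phi z_n)+r_n,$$
*where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$ and $\sum\|r_n\|<\infty$. Then $z_n\to z^*=(g_1x,g_2y)$, where $(x,y)$ is any solution of SGVI (1).*

**Proof.** Since $-\Phi z^*\in Tz^*$, there are $w_n\to z^*$ and $b_n\in T_nw_n$ with $b_n\to-\Phi z^*$. Like $J$, each $R_n$ is nonexpansive, and $w_n=R_n(w_n+b_n)$. With $d_n=\|z_n-z^*\|$, Lemma 1 gives
$$\|R_n(z_n-\Phi z_n)-z^*\|\le kd_n+\varepsilon_n,$$
where $\varepsilon_n=\|z^*-\Phi z^*-w_n-b_n\|+\|w_n-z^*\|\to0$.

Given $\varepsilon>0$, choose $n_0$ such that $\varepsilon_n\le(1-k)\varepsilon$ for $n\ge n_0$ and $\sum_{n\ge n_0}\|r_n\|\le\varepsilon$. Then
$$d_{n+1}-\varepsilon\le\big(1-(1-k)\lambda_n\big)(d_n-\varepsilon)+\|r_n\|\qquad(n\ge n_0).$$
Since $\prod_{n\ge n_0}(1-(1-k)\lambda_n)=0$, iteration gives $\limsup d_n\le2\varepsilon$. Hence $d_n\to0$. ∎

The case $r_n=0$ is convergence of the algorithm, and the general case is stability under summable errors. Theorem 2 concerns the step sizes just specified, which need not include every pair allowed by (9).

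## 3. Conclusion

For $m$-accretive $M,N$, and under Assumption 1, (4) and (5), the solvability of SGVI follows from the single estimate (7) and two applications of the contraction principle. This contains the corrected form of [5, Theorem 1] and needs no smoothness of the spaces. Conditions (4) and (5) are sharp in the sense of Proposition 1. It would be of interest to apply the same argument to other systems now treated through Xu's inequality, such as those of [8].
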